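# Bounds on the Lightest Mass in Stationary Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical work on isotropic Gaussian landscapes finds that minima become flatter as the number of fields $N$ grows, and flatter still near zero vacuum energy. We determine how far these effects can go in any centred, stationary Gaussian landscape with a nondegenerate gradient, isotropic or not. Let $\mu$ be the smallest second derivative at a minimum, with each direction measured in units of its own root-mean-square value. For every $N$ and every power spectrum we prove
$$e^{-t^2/2}\le P(\sqrt N\mu>t)\le(1+t)e^{-t}.$$
Uncoupled fields attain the lower bound. When the correlation $\gamma$ between the potential and its Hessian is less than one, an exact identity gives the abundance of very light fields at each vacuum energy in terms of the distribution $p(\Lambda)$ alone. At $\Lambda=0$ this abundance is enhanced by at most $[(1+\gamma^2)/(1-\gamma^2)]^2$, and isotropic landscapes reach this factor as $N\to\infty$ at fixed $\gamma$. Finally, in isotropic landscapes with $\gamma<1$, the ratio of the two smallest eigenvalues at the peak of the joint eigenvalue density never exceeds $2+\sqrt3$.

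## 1 Introduction

A potential with many fields and many minima offers a statistical explanation for small numbers. The usual example is the vacuum energy. Quintessence requires a second small number, a scalar mass no larger than the present Hubble scale. One can therefore ask whether a landscape supplies light fields simply by having many dimensions, or by making vacua like ours rare.

Gaussian random functions make this question precise. The statistics of their extrema follow from the Kac–Rice formula [1, 2], and were worked out for isotropic functions at large $N$ by Bray and Dean [3] and by Easther, Guth and Masoumi [4]. Yamada and Vilenkin [5] used saddle point and Dyson Brownian motion methods to estimate that the smallest Hessian eigenvalue at a minimum is about $1/N$ times the width of the spectrum. Related work treats the Hessian at the global minimum of a confined isotropic landscape [6, 7], and counts minima in sums of random plane waves [8]. The linear vanishing of the density of small curvatures at local minima is familiar from disordered media; see Gurarie and Chalker [9].

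Our starting point is the paper of Low, Hotchkiss and Easther [10], hereafter LHE. They computed the distribution of vacuum energies $p(\Lambda)$ in isotropic landscapes, and studied the masses by numerically maximising the joint density of the eigenvalues. They reported three trends: the lightest mass falls with $N$; it falls further at $\Lambda\approx0$ when positive vacua are rare; and the ratio of the two smallest eigenvalues rises with $N$ and with the spectral parameter $\gamma$. They suggested that these trends favour quintessence, and proposed examining their results without isotropy. Their method does not resolve the probability of a very small mass.

We bound all three trends. For the first two we allow an arbitrary stationary Gaussian landscape with nondegenerate gradient, where no explicit joint eigenvalue density is available in general. Second derivatives are measured relative to their typical size in the same direction, since otherwise any mass could be made small by rescaling a field.

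Theorem 1 confines the distribution of the lightest mass between two curves that are independent of the power spectrum, and the lower curve is optimal for every $N$. Theorem 2 shows that, for $\gamma<1$, the two quantities studied by LHE are linked: $p(\Lambda)$ determines the abundance of very light fields at each $\Lambda$. Theorem 3 bounds the enhancement at $\Lambda=0$ and shows that, at large $N$ and fixed $\gamma$, anisotropy cannot increase it. Theorem 4 bounds the eigenvalue ratio, for isotropic landscapes only. All the inequalities hold at finite $N$. We know of no earlier bounds of this kind, even in the isotropic case.

Two ingredients are borrowed. The determinant is affine along rank-one directions, a fact that underlies the expected-determinant formulae of [2] and the method of [11]. We also use tube coordinates on a cone of positive matrices, whose curvature was computed for the standard metric by Kuriki and Takemura [12]. The new step is an exact relation between that curvature, in the metric set by the landscape, and the Kac–Rice weight. Theorem 2 is similar in spirit to the relations between counts of critical points and their mergers under smoothing [13].

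Throughout, $V$ is the potential and $\Lambda$ is its value at a minimum. We set $\sigma_0^2=\langle V^2\rangle=1$ and write $\nu=\Lambda/\sigma_0$. Eigenvalues are ordered $\lambda_1\le\lambda_2\le\cdots$, which is opposite to the convention of LHE.

## 2 Random Potentials without Isotropy

A *landscape* will mean a smooth, centred, stationary Gaussian function on $\mathbb R^N$ with
$$\langle V(0)V(\phi)\rangle=\int e^{ik\cdot\phi}\,S(dk).$$
We assume that the support of the spectral measure $S$ spans $\mathbb R^N$, or equivalently that the gradient is nondegenerate. At any point the gradient is independent of $V$ and of the Hessian $\zeta$, and
$$\langle V\zeta_{ij}\rangle=-\int k_ik_j\,dS,\qquad \langle\zeta_{ij}\zeta_{lm}\rangle=\int k_ik_jk_lk_m\,dS. \tag{2.1}$$
As in LHE, probabilities at minima are ratios of Kac–Rice densities. Thus we define the average of $F(V,\zeta)$ over minima to be
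$$\frac{\langle F\,\det\zeta\;\mathbf 1(\zeta\succ0)\rangle}{\langle\det\zeta\;\mathbf 1(\zeta\succ0)\rangle}. \tag{2.2}$$
We write $P$ for probabilities in this measure and $p(\nu)$ for the density of the vacuum energy.

For $v\neq0$, let $s_v^2=\int(k\cdot v)^4dS>0$ be the variance of $v^T\zeta v$. The normalised lightest mass-squared is
$$\mu=\min_{v\ne0}\frac{v^T\zeta v}{s_v}. \tag{2.3}$$
It is invariant under linear redefinitions of the fields. At a minimum, $\lambda_1/\mu$ lies between the least and greatest values of $s_v$ on the unit sphere. For an isotropic landscape, with $\sigma_n^2=\int|k|^{2n}dS$,
$$\lambda_1=\sigma_2\sqrt{\frac{3}{N(N+2)}}\;\mu. \tag{2.4}$$

We now choose variables in which the Gaussian measure is standard. Let $\mathcal H\subset L^2(S)$ be the span of the functions $k_ik_j$, with its inner product written as a dot. For $g\in\mathcal H$ put
$$\zeta(g)=\int g(k)\,kk^T\,dS,\qquad h(g)=\det\zeta(g).$$
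Let $a$ be the projection of the constant function $1$ onto $\mathcal H$, and set $\gamma=|a|\in(0,1]$ and $\tau^2=1-\gamma^2$. Take $g$ to have the standard Gaussian density $\rho$ on $\mathcal H$, and let $Z$ be an independent standard normal variable. By (2.1),
$$(V,\zeta)\overset{d}{=}(-a\cdot g+\tau Z,\ \zeta(g)). \tag{2.5}$$
So $\gamma^2$ is the fraction of the variance of $V$ explained by the Hessian. In the isotropic case $\gamma=\sigma_1^2/(\sigma_0\sigma_2)$, the parameter used by LHE.

The function $n_v=(k\cdot v)^2/s_v$ is a unit vector in $\mathcal H$. It satisfies $n_v\cdot g=v^T\zeta(g)v/s_v$ and $0<n_v\cdot a\le1$. Minima correspond to the open convex cone
$$C=\{g:\zeta(g)\succ0\}=\{g:n_v\cdot g>0\text{ for all }v\ne0\},$$
which contains $a$. On this cone, $\mu=\min_v n_v\cdot g$ *is the distance from $g$ to $\partial C$.*

The weight $h$ is harmonic. Indeed, by (2.1) and the chain rule,
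$$\Delta h=\int\frac{d^2}{dt^2}\det(\zeta+tkk^T)\Big|_{t=0}\,dS=0,$$
because $kk^T$ has rank at most one. Since $h$ is homogeneous of degree $N$,
$$Lh=-Nh,\qquad L=\Delta-g\cdot\nabla. \tag{2.6}$$

Our last ingredient describes $C$ in terms of the distance from its boundary. It is proved in Appendix A.

**Lemma 1.** *The set $\Gamma$ of points $g_0\in\partial C$ where $\zeta(g_0)$ has rank $N-1$ is a smooth hypersurface. Its inward unit normal is $n=n_v$, where $v$ is the null vector. For each $g_0\in\Gamma$ there are $\ell\in(0,\infty]$ and $b_1,\dots,b_{N-1}\ge0$ such that, for $0<r<\ell$,*
$$\mu(g_0+rn)=r,\qquad h(g_0+rn)=|\nabla h(g_0)|\,r\prod_j(1+b_jr),\qquad 2b_jr<1.$$
*For every measurable $F\ge0$,*
$$\int_CFh\rho=\int_\Gamma d\omega\int_0^\ell F(g_0+rn)\;re^{-r^2/2}\prod_j(1+b_jr)(1-2b_jr)\,dr, \tag{2.7}$$
*where $d\omega$ is $|\nabla h|\rho$ times surface measure. Almost everywhere in $C$, $\nabla\mu=n$.*

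In particular,
$$n\cdot\nabla\log h=\frac1\mu+M,\qquad M=\sum_j\frac{b_j}{1+b_j\mu}\ge0. \tag{2.8}$$

## 3 Heuristics and an Extremal Landscape

Consider uncoupled fields, $V=\sum_iV_i(\phi_i)$ with independent $V_i$. The Hessian is diagonal, with entries $s_ig_i$, where the $g_i$ are independent standard normal variables. The ratio in (2.3) is $\sum_ig_iy_i/|y|$, with $y_i=s_iv_i^2\ge0$. At a minimum its least value is $\min_ig_i$. Under (2.2) the $g_i$ are independent with density $ge^{-g^2/2}$ on $g>0$, so
$$P(\mu>\epsilon)=e^{-N\epsilon^2/2}. \tag{3.1}$$

Coupling the fields introduces eigenvalue repulsion, which one might expect to push the lowest eigenvalue towards zero. The following picture, which is not used in the proofs, shows why the small-mass tail does not change.

Let $g$ diffuse with generator $L$, and remove it when it reaches $\partial C$. By (2.6), the population $h\rho$ keeps its shape and decays at rate $N$. This rate equals the flux through the boundary, which is the slope of the density of $\mu$ at zero. Hence $P(\mu\le\epsilon)\approx N\epsilon^2/2$ for every power spectrum.

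Away from the boundary the spectrum enters through the $b_j$. In (2.7), each factor $1+b_jr$ gained from the determinant is accompanied by a factor $1-2b_jr$ lost to curvature. This pairing keeps the whole distribution close to (3.1).

## 4 Gaussian Landscapes: Bounding the Lightest Mass

To treat fixed and unrestricted $\Lambda$ together, let $w(g)$ be the exponential of a concave polynomial of degree at most two. Write $\langle\cdot\rangle_w$ and $P_w$ for the probability measure proportional to $wh\rho$ on $C$, and define
$$K=N+\frac{Lw}{w},\qquad J=-n\cdot\nabla\log w.$$

**Lemma 2.** *Let $f$ be continuous and piecewise smooth on $[0,\infty)$, with $f(0)=0$ and with $f,f',f''$ of polynomial growth. Then*
$$\langle Kf(\mu)\rangle_w=\Big\langle f'(\mu)\Big(\frac1\mu+M+J\Big)\Big\rangle_w. \tag{4.1}$$
*If $f'$ is also continuous and nonnegative, then*
$$\langle Kf(\mu)\rangle_w\le\Big\langle f''(\mu)+\frac{2f'(\mu)}{\mu}-\mu f'(\mu)\Big\rangle_w. \tag{4.2}$$
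*Finally,*
$$\langle K\rangle_w=\frac{\int_\Gamma w\,d\omega}{\int_Cwh\rho}=\lim_{\epsilon\to0}\frac{2P_w(\mu\le\epsilon)}{\epsilon^2}. \tag{4.3}$$

*Proof.* All the averages converge, since $h/\mu+hM\le|\nabla h|$ by (2.8). Equation (2.6) gives
$$Kwh\rho=(hLw-wLh)\rho=\nabla\cdot\big[\rho\,(h\nabla w-w\nabla h)\big]. \tag{4.4}$$
Multiply by $f(\mu)$, extended by zero to a locally Lipschitz function on $\mathcal H$, and integrate by parts. With (2.8), this gives (4.1).

Along a normal ray the weight is $\psi(r)=w\,re^{-r^2/2}\prod_j(1+b_jr)(1-2b_jr)$. It satisfies
$$\frac{\psi'}{\psi}=\frac1r-r-J+M-\sum_j\frac{2b_j}{1-2b_jr}\le\frac1r-r-J-M.$$
Since $f'\psi$ is nonnegative and vanishes at $r=0$, we have $\int_0^\ell(f'\psi)'dr\ge0$. Integrating over $\Gamma$ yields
$$\langle f'(M+J)\rangle_w\le\langle f''+f'/\mu-\mu f'\rangle_w.$$
Substitution in (4.1) proves (4.2).

For the first equality in (4.3), apply the divergence theorem to (4.4) on the convex set $C$. On its boundary $h=0$, with $\nabla h=|\nabla h|n$ on $\Gamma$ and $\nabla h=0$ elsewhere. The second equality follows from (2.7) by dominated convergence. Here we use $0\le(1+b_jr)(1-2b_jr)\le1$ and the fact that $\log w$ is bounded above by an affine function. ∎

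We use two test functions. Fix $c,t>0$ and put $z=\sqrt c\,r$. The first is
$$f_1=e^{\min(z,t)^2/2}-1,$$
which rises from $0$ to $A_1=e^{t^2/2}-1$. The second is
$$f_2=\begin{cases}\dfrac{\sinh z}{z}-1,&z\le t,\\[2mm] A_2-\dfrac{t\cosh t-\sinh t}{1+t}\,\dfrac{e^{t-z}}{z},&z\ge t,\end{cases}\qquad A_2=\frac{e^t}{1+t}-1.$$
It is continuously differentiable and rises from $0$ to $A_2$. Differentiating with respect to $r$,
$$\frac{f_1'}{r}-cf_1=c\,(\mathbf 1_{z<t}-A_1\mathbf 1_{z>t}),\qquad f_2''+\frac{2f_2'}{r}-cf_2=c\,(\mathbf 1_{z<t}-A_2\mathbf 1_{z>t}). \tag{4.5}$$

**Theorem 1.** *For every landscape, every $N\ge1$ and every $t\ge0$,*
$$e^{-t^2/2}\le P(\sqrt N\mu>t)\le(1+t)e^{-t}. \tag{4.6}$$
*The mean square over minima satisfies $2/N\le\langle\mu^2\rangle\le6/(N+2)$. Uncoupled fields attain both lower bounds.*

*Proof.* Take $w=1$ and $c=N$, so that $K=N$ and $J=0$. Let $\Pi=P(\sqrt N\mu\le t)$, and note that $\mu$ has no atoms, by (2.7).

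Since $M\ge0$, equations (4.1) and (4.5) for $f_1$ give $\Pi\le A_1(1-\Pi)$. Equations (4.2) and (4.5) for $f_2$ give $\Pi\ge A_2(1-\Pi)$. These are the two halves of (4.6).

The moment bounds follow from (4.1) and (4.2) with $f=r^2$. The equality statement follows from (3.1). ∎

Both curves in (4.6) equal $1-t^2/2+O(t^3)$, so the small-mass tail is universal, with an error uniform in $N$ and in the spectrum. No choice of spectrum changes the root-mean-square of $\mu$ by more than a factor of $\sqrt3$.

For isotropic landscapes, (2.4) gives
$$\frac{6\sigma_2^2}{N^2(N+2)}\le\langle\lambda_1^2\rangle\le\frac{18\sigma_2^2}{N(N+2)^2}.$$
The width of the spectrum is of order $\sigma_2/\sqrt N$, so this proves the estimate of [5] with explicit constants.

## 5 Flatness at Fixed Vacuum Energy

Assume from now on that $\gamma<1$, and put $\beta=\gamma/\tau$. By (2.5), conditioning on the vacuum energy $\nu$ amounts to choosing
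$$w=e^{-\tau^2Y^2/2},\qquad Y=\frac{\nu+a\cdot g}{\tau^2}.$$
We write $\langle\cdot\rangle_\nu$ for this average. Since $\nabla\log w=-Ya$,
$$J=(n\cdot a)Y,\qquad K=N+Y^2-\nu Y-\beta^2. \tag{5.1}$$

We need the Brascamp–Lieb inequality [14]. For a probability density $e^{-U}$ on an open convex set, with $\nabla^2U\succeq T\succ0$, it states that $\operatorname{Var}F\le\langle\nabla F\cdot T^{-1}\nabla F\rangle$. The function $-\log h$ is convex on $C$, so we can take $T=I+aa^T/\tau^2$. This gives
$$\operatorname{Var}_\nu F(Y)\le\beta^2\langle F'(Y)^2\rangle_\nu. \tag{5.2}$$

**Theorem 2.** *For a landscape with $\gamma<1$, define*
$$c(\nu)=N+1+\frac{p''(\nu)+\nu p'(\nu)}{p(\nu)},\qquad \delta=\frac{\beta}{\sqrt{c(\nu)}}. \tag{5.3}$$

*(a) For every real $\nu$, $P(\mu\le\epsilon\,|\,\nu)\sim\tfrac12c(\nu)\epsilon^2$ as $\epsilon\to0$. For $\nu\ge0$ we have $c(\nu)\ge N$, and hence $\delta\le\beta/\sqrt N$.*

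*(b) If $0\le\nu\le2\sqrt N$ and $\delta\le\frac12$, then for all $t\ge0$,*
$$e^{-t^2/2}-2\delta t^2\le P\big(\sqrt{c(\nu)}\,\mu>t\,\big|\,\nu\big)\le(1+t)e^{-t}+\delta t^2. \tag{5.4}$$

*(c) If the landscape is isotropic, then $P(\mu\le\epsilon\,|\,\nu)\le\frac12c(\nu)\epsilon^2$ for all $\epsilon,\nu\ge0$. If also $\nu=0$ and $N\ge2$, then $\delta^2\le1/(2\sqrt N-2)$, whatever the value of $\gamma<1$.*

Thus, when $\delta$ is small, fixing a vacuum energy in this range replaces $N$ in Theorem 1 by an effective number of fields $c(\nu)$. That number can be read off from $p$.

*Proof.* (a) Differentiating $p(\nu)\propto\int_Cwh\rho$ gives
$$p'/p=-\langle Y\rangle_\nu,\qquad p''/p=\langle Y^2\rangle_\nu-1-\beta^2.$$
Hence $\langle K\rangle_\nu=c(\nu)$. Equation (4.3) shows that this is positive and gives the asymptotic formula.

Next write $g=g_\perp-Va$, where $g_\perp$ is independent of $V$ in the unweighted ensemble. Then $p(\nu)\propto e^{-\nu^2/2}q(\nu)$, where $q(\nu)$ is the mean of $(h\mathbf 1_C)(g_\perp-\nu a)$. Because $\zeta(a)\succ0$, this integrand has the form $\det\zeta(a)\prod_i(x_i-\nu)_+$ for real numbers $x_i$. It is convex and nonincreasing in $\nu$, and therefore so is $q$. For $\nu\ge0$ it follows that
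$$c(\nu)=N+\frac{q''-\nu q'}{q}\ge N,\qquad \langle Y\rangle_\nu=\nu-\frac{q'}{q}\ge0. \tag{5.5}$$

(b) Write $c=c(\nu)$. By (5.1) and (5.2),
$$\operatorname{Var}_\nu K\le\beta^2\langle(2Y-\nu)^2\rangle_\nu=\beta^2\big[4(c-N+\beta^2)+\nu^2\big]\le4\beta^2(c+\beta^2).$$
Put $\delta'=\delta\sqrt{1+\delta^2}\le1.12\,\delta$. Since $K-c$ has mean zero and $|f_i-A_i/2|\le A_i/2$,
$$|\langle(K-c)f_i\rangle_\nu|\le cA_i\delta'.$$

Let $\Pi=P(\sqrt c\,\mu\le t\,|\,\nu)$. Equations (4.2) and (4.5) give $\Pi-A_2(1-\Pi)\ge-A_2\delta'$, that is,
$$\Pi\ge(1-\delta')\big[1-(1+t)e^{-t}\big].$$
The bracket is at most $t^2/2$, so the upper bound in (5.4) follows.

For the lower bound, let $Y_-=\max(-Y,0)$. Then $J\ge-Y_-$, and (5.2) and (5.5) give $\langle Y_-^2\rangle_\nu\le\operatorname{Var}_\nu Y\le\beta^2$. Also $0\le f_1'\le\sqrt c\,t(1+A_1)\mathbf 1_{z<t}$. Equations (4.1) and (4.5), with the Cauchy–Schwarz inequality, now yield
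$$\Pi-A_1(1-\Pi)\le A_1\delta'+(1+A_1)\delta t\sqrt\Pi.$$
Equivalently,
$$\Pi\le(1+\delta')(1-e^{-t^2/2})+\delta t\sqrt\Pi.$$
This implies $\sqrt\Pi\le t\big(\sqrt{(1+\delta')/2}+\delta\big)\le1.4\,t$. Substituting back gives $\Pi\le1-e^{-t^2/2}+2\delta t^2$.

(c) Under isotropy, $a\cdot g=\gamma\operatorname{tr}\zeta/\sigma_2\ge0$ on $C$. For $\nu\ge0$, the weight $w$ therefore decreases along each normal ray. The first claim follows from (2.7) and (4.3). The bound on $\delta$ is proved in Appendix B. ∎

The inequality $c(0)\ge N$ confirms the direction of the effect seen by LHE: very light fields are at least as common among vacua with $\Lambda=0$ as among all vacua. We now bound its size.

**Theorem 3.** *For every landscape with $\gamma<1$,*
$$1\le\frac{c(0)}{N}\le\left(\frac{1+\gamma^2}{1-\gamma^2}\right)^2. \tag{5.6}$$
*For isotropic landscapes with fixed $\gamma$, the ratio $c(0)/N$ converges to the upper bound as $N\to\infty$. In addition, every landscape with $\gamma<1$ satisfies*
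$$p(0)\le\frac{1}{\sqrt{2\pi(1-\gamma^2)}}\exp\Big[-\frac{1-\gamma^2}{2}\,\big(c(0)-N\big)\Big]. \tag{5.7}$$

*Proof.* Let $x=a\cdot g/\gamma$. By (5.1) and (5.2),
$$N-\beta^2+\frac{\gamma^2}{\tau^4}\langle x\rangle_0^2\le c(0)\le N+\frac{\gamma^2}{\tau^4}\langle x\rangle_0^2. \tag{5.8}$$
We know from (5.5) that $\langle x\rangle_0\ge0$. For (5.6) it therefore suffices to show that $\langle x\rangle_0\le2\sqrt N$.

Consider the weights $w_\alpha=\exp(-\beta^2x^2/2+\alpha x)$ for $\alpha\ge0$. The case $\alpha=0$ is conditioning on $\nu=0$. With $y=\alpha-\beta^2x$ we have $K=N+y^2-xy-\beta^2$. The Brascamp–Lieb inequality gives $\operatorname{Var}x\le1/(1+\beta^2)$. Denoting means under $w_\alpha$ by bars, (4.3) implies
$$0\le\bar K=N+\bar y^2-\bar x\bar y+\beta^2\big[(1+\beta^2)\operatorname{Var}x-1\big]\le N+\bar y^2-\bar x\bar y.$$

Now $d\bar x/d\alpha=\operatorname{Var}x$. So $\bar x$ is nondecreasing in $\alpha$, while $\bar y$ starts at a nonpositive value and grows at a rate of at least $1/(1+\beta^2)$. Choose $\alpha$ so that $\bar y=\sqrt N$. Then $\langle x\rangle_0\le\bar x\le2\sqrt N$, as required.

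Appendix B shows that $\langle x\rangle_0\ge(2-o(1))\sqrt N$ for isotropic landscapes at fixed $\gamma$. With (5.8), this proves the convergence.

Finally, (2.5) and Jensen's inequality give
$$\frac{1}{\sqrt{2\pi\tau^2}\,p(0)}=\big\langle e^{\tau^2Y^2/2}\big\rangle_0\ge e^{\tau^2\langle Y^2\rangle_0/2}.$$
Since $\langle Y^2\rangle_0=c(0)-N+\beta^2$, this proves (5.7). ∎

## 6 Eigenvalue Ratios

The third trend found by LHE is a slow growth of $\lambda_2/\lambda_1$ with $N$ and $\gamma$. In their isotropic setting this growth has a ceiling.

**Theorem 4.** *For an isotropic landscape with $N\ge2$ and $\gamma<1$, any $\nu$ and any $R\ge1$,*
$$P(\lambda_2/\lambda_1>R\,|\,\nu)\le\frac{16R^2}{(1+R)^4}.$$
*At the maximum of the joint density of the eigenvalues, $\lambda_2/\lambda_1\le2+\sqrt3$. Both bounds are approached for $N=2$, $\nu=0$ and $\gamma\to1$.*

*Proof.* By (B.1) below, or by [10], the ordered positive eigenvalues have a density proportional to
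$$\prod_i\lambda_i\prod_{i<j}(\lambda_j-\lambda_i)\;e^{-\kappa\sum_i\lambda_i^2}\;\Phi\Big(\sum_i\lambda_i\Big),\qquad \kappa=\frac{N(N+2)}{4\sigma_2^2}.$$
All dependence on $\gamma$ and $\nu$ lies in the positive function $\Phi$.

Fix $\lambda_3,\dots,\lambda_N$ and $u=(\lambda_1+\lambda_2)/2$, and write $\lambda_{1,2}=u(1\mp y)$ with $0<y<1$. The conditional density of $y$ is proportional to $y(1-y^2)\Psi(y)$, where
$$\Psi(y)=e^{-2\kappa u^2y^2}\prod_{j\ge3}\big[(\lambda_j-u)^2-u^2y^2\big]_+$$
is nonincreasing. Hence $y$ is stochastically smaller than a variable with density $4y(1-y^2)$, and $P(y>y_0\,|\,\nu)\le(1-y_0^2)^2$. Setting $y_0=(R-1)/(R+1)$ gives the first claim.

The function $y(1-y^2)$ decreases strictly for $y>1/\sqrt3$. The maximum of the joint density therefore has $y\le1/\sqrt3$, which is the second claim.

For $N=2$ and $\nu=0$, measure the eigenvalues in units of $\tau\sigma_2$. Their density is then proportional to
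$$\lambda_1\lambda_2(\lambda_2-\lambda_1)\exp\big[-\tfrac12(\lambda_1+\lambda_2)^2-\tau^2(\lambda_2-\lambda_1)^2\big].$$
As $\tau\to0$ this converges, uniformly and in $L^1$, to a density with $\Psi=1$. ∎

## 7 Discussion and Implications for Quintessence

Theorem 1 shows that Gaussian couplings cannot make the lightest normalised mass stochastically smaller than it is for $N$ independent fields. Its decline with $N$ is at most what one gains by taking the least of $N$ independent draws. A field can be far lighter in physical units if $s_v$ is very small in some direction, but that small number is then an input to the power spectrum.

Selecting $\Lambda\approx0$ does make light fields more common, by the factor $c(0)/N$. For a Gaussian power spectrum $\gamma^2=N/(N+2)$, so this factor is at most $(N+1)^2$. At $N=100$ the gain is at most about $10^4$, in a landscape where LHE find that only one minimum in $10^{1197}$ has positive energy. Equation (5.7) gives a general form of this trade-off.

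For any isotropic landscape with $\gamma<1$, equation (2.4) and Theorems 2 and 3 combine to give
$$P(\lambda_1\le m^2\,|\,\Lambda=0)\le\frac{N^2(N+2)}{6}\left(\frac{1+\gamma^2}{1-\gamma^2}\right)^2\frac{m^4}{\sigma_2^2}.$$
Take a Gaussian spectrum with Planckian height and correlation length, so that $\sigma_2^2=N(N+2)$. With $N=100$ and $m^2=10^{-120}$, roughly the square of the present Hubble scale, the probability is below $2\times10^{-235}$. Conditioning on zero vacuum energy therefore removes almost none of the tuning of the mass. This conclusion concerns quintessence near a minimum, and does not address fields on slopes or near saddles.

Two questions remain open. We have not shown that the upper curve in (4.6) is optimal beyond its leading behaviour at small $t$. We also do not know whether a suitably normalised version of Theorem 4 holds without isotropy.

## Appendix A: Proof of Lemma 1

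*Local geometry.* Let $g_0\in\Gamma$ have null vector $v$, scaled so that $s_v=1$, and put $n=n_v$. The matrix
$$B=\zeta(n)=\int(k\cdot v)^2\,kk^T\,dS$$
is positive semidefinite, with $v^TBv=1$. The subspace $\{e:e^TBv=0\}$ is complementary to $v$, so $\zeta(g_0)$ is positive definite on it. Choose a basis $e_1,\dots,e_{N-1}$ of this subspace with
$$e_i^T\zeta(g_0)e_j=\delta_{ij},\qquad e_i^TBe_j=b_j\delta_{ij},\qquad b_j\ge0.$$
In the basis $(v,e_1,\dots,e_{N-1})$, the form $\zeta(g_0+rn)$ is diagonal with entries $r$ and $1+b_jr$. Hence $h(g_0+rn)$ is a positive constant times $r\prod_j(1+b_jr)$.

Define $u_j=(k\cdot v)(k\cdot e_j)\in\mathcal H$. The complete symmetry of the fourth moments gives
$$u_j\cdot n=e_j^TBv=0,\qquad u_i\cdot u_j=e_i^TBe_j=b_j\delta_{ij}.$$
For small $y\in\mathcal H$, the point $g_0+y$ lies in $C$ exactly when the Schur complement of the $e$-block is positive. This complement is a smooth function of $y$, equal to
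$$n\cdot y-\sum_j(u_j\cdot y)^2+O(|y|^3).$$
Thus $\partial C$ coincides with $\Gamma$ near $g_0$ and is smooth there, with inward normal $n$. Its nonzero principal curvatures are the nonzero numbers among the $2b_j$.

It follows that the constant in $h(g_0+rn)$ is $|\nabla h(g_0)|$, and that the map $(g_0,r)\mapsto g_0+rn$ has Jacobian $\prod_j(1-2b_jr)$. Since $g_0\cdot n=v^T\zeta(g_0)v=0$, we also have $\rho(g_0+rn)=\rho(g_0)e^{-r^2/2}$.

*The rays are disjoint.* Define $\ell=\sup\{r:\mu(g_0+rn)=r\}$. This is positive because $\partial C$ is smooth near $g_0$. For $r<\ell$, the open ball of radius $r$ about $g_0+rn$ lies inside a larger open ball contained in $C$, and the two are tangent at $g_0$. Hence $\mu=r$, the point $g_0$ is the unique nearest boundary point, and comparison of curvatures gives $2b_jr<1$.

The map is therefore injective on $0<r<\ell$. Also $\mu(g)\le n\cdot g$ everywhere, with equality on the ray. So $\nabla\mu=n$ at every point of the ray where the Lipschitz function $\mu$ is differentiable.

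*The rays cover $C$.* Let $g\in C$, and let $g_0$ be a nearest boundary point. A ball in $C$ touches $g_0$, so the supporting hyperplane there is unique. Each null vector $v$ of $\zeta(g_0)$ defines a supporting hyperplane with inward normal $n_v$. Therefore $n_v=(g-g_0)/\mu(g)$ for all such $v$.

Suppose the null space had dimension at least two. Choose a null vector $v$, a point $k$ in the support of $S$ with $k\cdot v\ne0$, and a null vector $v'\neq0$ with $k\cdot v'=0$. The continuous functions $n_v$ and $n_{v'}$ differ at $k$, so they differ in $L^2(S)$. This is a contradiction.

Hence $g_0\in\Gamma$ and $g=g_0+rn$ with $r\le\ell$. The points with $r=\ell$ are the image of the graph of a measurable function under a smooth map, so they have measure zero. Changing variables now gives (2.7). ∎

## Appendix B: Proof of the Isotropic Estimates

Under isotropy, $\dim\mathcal H=N(N+1)/2$ and $x=a\cdot g/\gamma=\operatorname{tr}\zeta/\sigma_2$. Writing $\zeta_0$ for the traceless part of $\zeta$, the covariance (2.1) gives
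$$|g|^2=x^2+\frac{N(N+2)}{2\sigma_2^2}\operatorname{tr}\zeta_0^2. \tag{B.1}$$
At $\nu=0$ the measure on $C$ is proportional to $h\,e^{-Q}$, where $2Q=|g|^2-x^2+x^2/\tau^2$.

*The bound on $\delta$.* Since $C$ is a cone and $h$ is homogeneous of degree $N$, rescaling $g$ shows that
$$\langle2Q\rangle_0=\dim\mathcal H+N=\tfrac12N(N+3).$$
On $C$ we have $\operatorname{tr}\zeta_0^2\le(1-1/N)(\operatorname{tr}\zeta)^2$, so $|g|^2-x^2\le\frac12(N+2)(N-1)x^2$. Setting $z=2+(N+2)(N-1)\tau^2$, we obtain $\langle x^2\rangle_0/\tau^2\ge N(N+3)/z$. Also $N\tau^2\ge(z-2)/(N+1)$. Then (5.1) gives
$$\frac1{\delta^2}=\frac{N\tau^2}{\gamma^2}-1+\frac{\langle x^2\rangle_0}{\tau^2}\ge\frac{z-2}{N+1}-1+\frac{N(N+3)}{z}\ge2\sqrt N-2.$$
The last step is the arithmetic–geometric mean inequality.

*The bound on $\langle x\rangle_0$.* Fix $\gamma<1$. In the unweighted ensemble, (B.1) shows that
$$X\equiv\frac{\sqrt{N+2}}{\sigma_2}\,\zeta=W_0+\xi I,\qquad \xi=\frac{\sqrt{N+2}}{N}\,x.$$
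Here $W_0$ is independent of $x$, and is the traceless part of a GOE matrix $W$ with off-diagonal variance $1/N$. Minima at $\nu=0$ carry the weight $\det X\,\mathbf 1(X\succ0)\,e^{-\beta^2x^2/2}$.

The total weight is at least $e^{-O(N)}$. To see this, restrict to $\|W_0\|\le3$ and $4\le\xi\le5$. The first event has probability tending to one, and the second has probability $e^{-O(N)}$. On their intersection $\det X\ge1$ and $x^2=O(N)$.

Now fix $\epsilon>0$. If $X\succ0$ and $\xi<2-\epsilon$, then $\det X\le\xi^N\le2^N$ and $W_0\succ-(2-\epsilon)I$. The latter requires either $|\operatorname{tr}W|/N>\epsilon/2$ or $W\succ-(2-\epsilon/2)I$.

Both events have probability at most $e^{-c_\epsilon N^2}$ for large $N$, with $c_\epsilon>0$. For the first this is a Gaussian tail bound. For the second we use the theorem of Ben Arous and Guionnet [15]: the empirical spectral measure of $W$ obeys a large deviation principle at speed $N^2$, with a good rate function that vanishes only at the semicircle law on $[-2,2]$.

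Hence $P(\xi<2-\epsilon\,|\,\nu=0)\to0$. Since $x>0$ on $C$, we conclude that $\langle x\rangle_0\ge(2-o(1))\sqrt N$. ∎
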